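\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\cL{\mathcal L}\def\TV{d_{\mathrm{TV}}}\def\one{\mathbf 1}

\begin{document}
\title{A Sharp Threshold for Spectral Rigidity in the One-Dimensional\\ Confined Anderson Model with Gaussian or Heavy Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the operator $-\Delta+|x|^\delta+\xi$ on $\ell^2(\Z)$, where the noise $\xi$ is i.i.d., of any strength, and either Gaussian ($\alpha=2$) or symmetric $\alpha$-stable. We prove that, whenever the spectrum is discrete, it is number rigid if and only if $\delta\ge1/\alpha$. Below this threshold, any fixed number of suitably chosen eigenvalues can be deleted at an arbitrarily small cost in total variation. This gives a negative answer to a question of Gaudreau Lamarre, Ghosal and Liao. To disprove rigidity one has to move some eigenvalues while infinitely many others stay exactly in place. We do so by observing that, in one dimension, the linearized inverse eigenvalue problem is a self-adjoint random operator with a monotone parameter. On $\Z^d$ we prove rigidity for $\delta\ge d/\alpha$. For the model without the Laplacian, with the same noises and the $\ell^1$ or $\ell^\infty$ norm, we find the exact threshold in every dimension.
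\end{abstract}

\section{Introduction}

A point process on the line is number rigid when its configuration outside a bounded set dictates how many points lie inside. The notion goes back to Ghosh and Peres \cite{GP} and to Holroyd and Soo \cite{HS}. For the eigenvalues of random Schr\"odinger operators it has been established through Feynman--Kac formulas \cite{GGL1,GGL2,GGLL}. More recently, Djellouli \cite{D} gave a pathwise criterion which also applies to heavy tailed noise.

These results give sufficient conditions: the spectrum is rigid if the confinement is strong enough compared with the noise. They leave open whether weak confinement destroys rigidity or only defeats the proof. In this paper we settle the matter for the Anderson model on $\Z$ with a power law confining potential. Rigidity is lost at an explicit exponent, which depends on the tail of the noise but not on its strength.

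\subsection{Motivation and Set-Up}

\begin{definition}
A locally finite point process $\Pi$ on $\R$ is \emph{number rigid} if, for each bounded Borel set $B$, the count $\Pi(B)$ agrees almost surely with a measurable function of $\Pi|_{B^c}$. If $S$ is a finite random set of points of $\Pi$, possibly defined on a larger probability space, then $\Pi_S$ denotes $\Pi$ with these points removed. The process is \emph{deletion singular} if the laws of $\Pi$ and $\Pi_S$ are mutually singular for each nonempty $S$.
\end{definition}

Two general criteria are available.

\begin{prop}[\cite{GP}]\label{prop:GP}
Suppose that $f_n\to1$ locally uniformly and $\mathrm{Var}\int f_n\,d\Pi\to0$. Then $\Pi$ is number rigid.
\end{prop}

\begin{prop}[\cite{D}]\label{prop:D}
Let $r_1\le r_2\le\cdots$ be deterministic and tend to infinity. If $\sum_{i\le n}|g_i|=o(r_n)$ almost surely, then $\sum_n\delta_{r_n+g_n}$ is number rigid.
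\end{prop}

Let $A$ be the adjacency operator of $\Z^d$ and let $|x|$ be the graph distance to the origin. We study
\begin{equation}\label{eq:H}
H=H(U)=A+U,\qquad U_x=V(x)+\xi_x,\qquad V(x)=\kappa|x|^\delta,\qquad \kappa,\delta>0.
\end{equation}
Conjugation by $(-1)^{|x|}$ turns $A$ into $-A$. Up to an affine change of the energy, \eqref{eq:H} therefore covers $-a\Delta+|x|^\delta+\xi$ for every $a>0$.

\begin{assumption}\label{ass}
The $\xi_x$ are i.i.d.\ with a density $p$ of one of the following types.
\begin{itemize}
\item[(G)] $p$ is a centered Gaussian density of any variance. In this case we set $\alpha=2$.
\item[(P)] $p$ is positive and $C^1$, with $|p'|\lesssim p$. For some $\beta>0$ with $\beta\ne2$, we have $p(t)\lesssim(1+|t|)^{-1-\beta}$ on $\R$ and $p(t)\gtrsim t^{-1-\beta}$ for $t\ge1$. In this case we set $\alpha=\min(\beta,2)$.
\end{itemize}
Moreover, $|U_x|\to\infty$ almost surely as $|x|\to\infty$.
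\end{assumption}

Symmetric stable laws of index $\alpha<2$ are of type (P). The last requirement says exactly that $H$ has compact resolvent. By the Borel--Cantelli lemma, it is automatic in case (G), and it holds in case (P) when $\delta>d/(1+\beta)$. We write $\Pi(H)$ for the eigenvalue process of $H$.

For Gaussian noise, Gaudreau Lamarre, Ghosal and Liao \cite{GGL2} proved that $\Pi(H)$ is number rigid when $\delta>d/2$. They asked whether it is number rigid for every $\delta>0$ \cite[Problem 1.4]{GGL2}. Djellouli and Gaudreau Lamarre \cite{DG} then introduced the \emph{projected perturbed lattice} $\sum_x\delta_{U_x}$ as a toy model for $\Pi(H)$. For this toy model in $d=1$ with Gaussian noise, the transition occurs at $\delta=1/2$; this is a result of Li, recalled in \cite[Theorem 1.7]{DG}. For stable perturbations of $\Z$, Peres and Sly \cite{PS} found a transition at $\alpha=1$.

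\begin{remark}
These proofs of non-rigidity use the independence of the points. They do not carry over to $\Pi(H)$ by approximation, because an observer of the outside configuration knows infinitely many eigenvalues exactly, and changing a single $\xi_x$ moves all of them. A non-rigid spectrum is exhibited in \cite{GGL1}, but there the noise is a random constant. We know of no earlier proof of non-rigidity for \eqref{eq:H}.
\end{remark}

\subsection{New Results}

We write $\TV$ for the total variation distance between the laws of two random elements. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d=1$ and suppose that Assumption \ref{ass} holds. Then $\Pi=\Pi(H)$ is number rigid if and only if
\[\delta\ge1/\alpha .\]
If $\delta<1/\alpha$, then for every $m\ge1$ and $\gamma>0$ there is a random set $S$ of $m$ eigenvalues such that $\TV(\Pi,\Pi_S)\le\gamma$. In particular, $\Pi$ is then not deletion singular.
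\end{theorem}
\begin{proof}See Section \ref{sec:main}.\end{proof}

The rigidity half, including the critical exponent, holds in all dimensions.

\begin{prop}\label{prop:rigid}
Let $d\ge1$ and suppose that Assumption \ref{ass} holds. If $\delta\ge d/\alpha$, then $\Pi(H)$ is number rigid.
\end{prop}
\begin{proof}See Section \ref{sec:rigid}.\end{proof}

The converse rests on a stability property of the law of the entire spectrum. It concerns perturbations which need not be diagonal and which may depend on the noise.

\begin{definition}
Let $I\subset\Z$ be a finite interval. A \emph{perturbation of size $\eta$ on $I$} is a map $R$ from $\R^I$ to the real symmetric matrices supported on $I\times I$ such that
\[\|R(U)\|_{\rm HS}\le\eta,\qquad \|R(U)-R(\tilde U)\|_{\rm HS}\le\eta\|U-\tilde U\|_2\qquad(U,\tilde U\in\R^I).\]
We write $H+R$ for $H(U)+R(U|_I)$.
\end{definition}

\begin{theorem}\label{thm:stable}
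Let $d=1$, suppose that Assumption \ref{ass} holds, and let $j_0$ be sufficiently large. For each $n=2^j$ with $j\ge j_0$, let $W_j$ be a perturbation of size $n^{-30}$ on $[n+2n^{1/4},2n]$. Then
\[\TV\Big(\Pi(H),\ \Pi\Big(H+\sum_{j\ge j_0}W_j\Big)\Big)\le2^{-j_0}.\]
\end{theorem}
\begin{proof}See Section \ref{sec:stable}.\end{proof}

To prove Theorem \ref{thm:main}, we choose the $W_j$ so that the perturbed operator has infinitely many eigenvalues which are exactly independent, conditionally on data that determine all its other eigenvalues.

\begin{remark}
The self-adjointness and monotonicity used in Section \ref{sec:comm} depend on the order structure of $\Z$. We do not prove non-rigidity of $\Pi(H)$ for any $d\ge2$.
\end{remark}

\begin{notation}
The letters $c,C$ denote positive constants which may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Intervals of sites are intersected with $\Z$. For a finite interval $J$, the restriction of $H$ to $J$ is $H_J$, and $J^+$ is $J$ together with its two neighbors. The part of $A$ carried by the two edges leaving $J$ is $A_{\partial J}$. Vectors in $\R^J$ are identified with diagonal matrices when convenient.
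\end{notation}

\section{Applications}

\subsection{The Anderson Model with Gaussian Noise}

By Theorem \ref{thm:main}, the spectrum of $-\Delta+|x|^\delta+\xi$ on $\ell^2(\Z)$, with i.i.d.\ centered Gaussian noise of any variance, is number rigid if and only if $\delta\ge1/2$. The answer to \cite[Problem 1.4]{GGL2} is therefore no, and the exponent $d/2$ of that paper is optimal for $d=1$. Proposition \ref{prop:rigid} adds the endpoint $\delta=d/2$ in every dimension. At that endpoint the variance of the semigroup trace does not tend to zero \cite[Theorem 3.18]{GGL2}.

\subsection{The Anderson Model with Stable Noise}

Let $d=1$ and let the noise be symmetric $\alpha$-stable with $\alpha<2$. The Borel--Cantelli lemmas and Theorem \ref{thm:main} give three phases:
\[
\begin{array}{ll}
\delta\le\frac1{1+\alpha}:&\text{the spectrum is not discrete;}\\[3pt]
\frac1{1+\alpha}<\delta<\frac1\alpha:&\text{the spectrum is discrete and not number rigid;}\\[3pt]
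\delta\ge\frac1\alpha:&\text{the spectrum is discrete and number rigid.}
\end{array}
\]
Here $H$ is bounded below only when $\delta>1/\alpha$. This is not the cause of the transition. A density of type (P) may have an exponential left tail; then $H$ is bounded below for all $\delta>0$, and the threshold is still $1/\alpha$.

We can also compare with Proposition \ref{prop:D}. If $\delta>\max(1,1/\alpha)$, the min-max principle lets us write the eigenvalues as $V(x)+g_x$ with $|g_x|\le|\xi_x|+2$, and the Marcinkiewicz--Zygmund law verifies the hypothesis of that proposition. Theorem \ref{thm:main} shows that the exponent obtained in this way is optimal exactly when $\alpha\le1$.

\subsection{Projected Perturbed Lattices}

Let $\Pi^0=\sum_{x\in\Z^d}\delta_{\|x\|^\delta+\xi_x}$, where $\|\cdot\|$ is the $\ell^1$ or $\ell^\infty$ norm. For i.i.d.\ Gaussian noise, \cite{DG} proves deletion tolerance when $\delta<1/2$, and deletion singularity when $\delta>\min(1,d/2)$. We can decide number rigidity in the remaining range.

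\begin{corollary}
Let $d\ge1$ and let the $\xi_x$ be i.i.d.
\begin{enumerate}
\item If they are centered Gaussian, then $\Pi^0$ is number rigid if and only if $\delta\ge d/2$ or $\delta>1$.
\item If they are symmetric $\alpha$-stable with $\alpha<2$, and $\delta>d/(1+\alpha)$, then $\Pi^0$ is number rigid if and only if $\delta\ge d/\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof of Proposition \ref{prop:rigid} applies with $A=0$ and either norm. For Gaussian noise and $\delta>1$ we use the growing gaps, as in \cite{DG}. Almost surely, for all large $n$, no point crosses the midpoint of $[n^\delta,(n+1)^\delta]$. The number of points below this midpoint is then deterministic, which gives rigidity.

In the remaining cases we apply Lemma \ref{lem:chain} below to intervals $C_k$ with $k$ larger than a large constant. For Gaussian noise with $\delta\le1$ and $\delta<d/2$, take $C_k=[k,k+1)$. There are $\asymp k^{d/\delta-1}$ sites with $\|x\|^\delta\in C_k$, and the law of each corresponding point dominates $c\nu_k$. Splitting off these components gives $\E N_k\asymp k^{d/\delta-1}$. For stable noise with $\delta<d/\alpha$, take $C_k=[2^k,2^{k+1})$. There are $\asymp2^{kd/\delta}$ sites with $\|x\|^\delta\in C_k$, and each law dominates $c2^{-k\alpha}\nu_k$. In both cases $\sum_k1/\E N_k<\infty$.
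\end{proof}

\section{Proof of New Results}

Sections \ref{sec:rigid} and \ref{sec:chain} treat rigidity and independent points. Section \ref{sec:comm} studies the linearized inverse eigenvalue problem. We use it in Section \ref{sec:stable} to absorb small perturbations into the potential, and in Section \ref{sec:detach} to detach a single eigenvalue.

Several ingredients adapt known ideas. Averaging test functions over scales appears in \cite{HS}, and hiding a deletion by a shift along an infinite chain appears in \cite{PS,GK}. Lemma \ref{lem:wegner} is a form of Wegner's argument \cite{W}. The use of rare barriers goes back to Simon and Spencer \cite{SS}. Treating pairs near and far from the diagonal separately is standard for two-particle operators \cite{CS}. Conjugation with a diagonal counterterm is the method of Craig \cite{Cr} and P\"oschel \cite{Po}. Jacobians of pairs of eigenvalues were studied by Klopp \cite{K}; here we must control all eigenvalues at once.

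We will use the following consequences of Assumption \ref{ass}, where $r\ge1$:
\begin{equation}\label{eq:p}
\begin{gathered}
e^{-C(1+t^2)}\le p(t)\lesssim(1+|t|)^{-1-\alpha},\qquad |p'(t)|\lesssim(1+|t|)p(t),\\
\int|p'|<\infty,\qquad \E\min(1,\xi_0^2/r^2)\lesssim r^{-\alpha}.
\end{gathered}
\end{equation}

\subsection{Proof of Proposition \ref{prop:rigid}}\label{sec:rigid}

Fix $\phi\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$. For $r\ge1$ put $\phi_r=\phi(\cdot/r)$ and $Z_r=\mathrm{Tr}\,\phi_r(H)$. The number of eigenvalues in $[-2r,2r]$ is at most $\#\{x:|U_x|\le2r+2d\}$. This is a sum of independent indicators with finite mean, so $Z_r\in L^2$.

Fix a site $x$, and let $\Psi(u)$ be the value of $Z_r$ when $U_x$ is replaced by $u$. Then $\Psi'(u)=\langle e_x,\phi_r'(H)e_x\rangle$. The spectral measure of $e_x$ has mean $u$ and variance $2d$. By Chebyshev's inequality,
\begin{equation}\label{eq:Psi}
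|\Psi'(u)|\lesssim r^{-1}\quad\text{for all }u,\qquad|\Psi'(u)|\lesssim r^{-1}u^{-2}\quad\text{for }|u|\ge4r .
\end{equation}
Also $\Psi(+\infty)=\Psi(-\infty)$. Indeed, by the rank one resolvent formula, in both limits the resolvent converges in norm to that of the operator with the site $x$ removed.

Let $\Delta_x=\Psi(U_x)-\Psi(V(x))$. By \eqref{eq:Psi} we have $|\Delta_x|\lesssim\min(1,|\xi_x|/r)$, and hence
\begin{equation}\label{eq:near}
\E\Delta_x^2\lesssim r^{-\alpha}.
\end{equation}
Suppose now that $V=V(x)>8r$. If $|\xi_x|\le V/2$, then $|\Delta_x|\lesssim|\xi_x|V^{-2}$. If $|\xi_x|>V/2$, then $p(\xi_x)\lesssim V^{-1-\alpha}$, and comparison with $\Psi(\pm\infty)$ gives
\[|\Delta_x|\lesssim 1_{\{|U_x|\le4r\}}+|U_x|^{-1}1_{\{|U_x|>4r\}}+V^{-1}.\]
Together these bounds yield $\E\Delta_x^2\lesssim rV^{-1-\alpha}$.

Since $\delta\ge d/\alpha$, we have $\#\{x:V(x)\le s\}\lesssim s^\alpha$ for $s\ge1$. The Efron--Stein inequality now gives
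\[\mathrm{Var}\,Z_r\le\sum_x\E\Delta_x^2\lesssim1+\sum_{i\ge0}(2^ir)^\alpha\, r\,(2^ir)^{-1-\alpha}\lesssim1 .\]
For a finite set $\Lambda$, the same inequality and \eqref{eq:near} give $\mathrm{Var}\,\E[Z_r\mid\xi_\Lambda]\lesssim|\Lambda|r^{-\alpha}\to0$. Thus $Z_r-\E Z_r\to0$ weakly in $L^2$. By Mazur's lemma there are finite convex combinations $f_n$ of $\{\phi_r:r\ge n\}$ with $\mathrm{Var}\,\mathrm{Tr}f_n(H)\to0$. Since $f_n=1$ on $[-n,n]$, Proposition \ref{prop:GP} applies.\qed

\subsection{Chains of Independent Points}\label{sec:chain}

\begin{lemma}\label{lem:chain}
Let $C_1,C_2,\dots$ be disjoint bounded intervals of positive length, and let $\nu_k$ be the average of the uniform laws on $C_k$ and $C_{k+1}$. Consider a locally finite point process
\[\Xi=\Xi'+\sum_{k\ge1}\sum_{i=1}^{N_k}\delta_{Y_{k,i}} .\]
Assume that each $N_k$ is binomial and that, given $\Xi'$ and $(N_k)$, the $Y_{k,i}$ are independent with laws $\nu_k$. Put $\gamma_1=(2\sum_k1/\E N_k)^{1/2}$. Let $\Pi$ be an infinite point process with $\TV(\Pi,\Xi)\le\gamma_2$.
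\begin{enumerate}
\item If $\gamma_1+2\gamma_2<1$, then $\Pi$ is not number rigid.
\item For each $m$ there is a random set $S$ of $m$ points of $\Pi$ with $\TV(\Pi,\Pi_S)\le2m\gamma_1+2\gamma_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\Xi'$ and $(N_k)$. The counts $X_k=\#\{i:Y_{k,i}\in C_k\}$ are independent $\mathrm{Bin}(N_k,\frac12)$ variables. The weights $b_N$ of $\mathrm{Bin}(N,\frac12)$ satisfy
\begin{align*}
\sum_i\Big(\sqrt{b_N(i)}-\sqrt{b_N(i-1)}\Big)^2&\le\sum_i\frac{(b_N(i)-b_N(i-1))^2}{b_N(i)+b_N(i-1)}\\
&=2\sum_ib_{N+1}(i)\frac{(N+1-2i)^2}{(N+1)^2}=\frac2{N+1}.
\end{align*}
The squared Hellinger distance is subadditive over products. Hence the sequences $(X_k)$ and $(X_k-m)$ are at total variation distance at most $m(2\sum_k(N_k+1)^{-1})^{1/2}$. Since $\E(N_k+1)^{-1}\le1/\E N_k$, the mean of this bound is at most $m\gamma_1$.

The number of points $Y_{j,i}$ in $C_1$ is $X_1$, and the number in $C_k$ is $X_k+N_{k-1}-X_{k-1}$ for $k\ge2$. Given $(X_k)$, these points are independent and uniform in their intervals. Replacing $(X_k)$ by $(X_k-m)$ lowers the first count by $m$ and preserves all the others.

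Let $\Xi^-$ be $\Xi$ with $m$ uniformly chosen points $Y_{1,i}\in C_1$ removed, and let it be a cemetery state if $X_1<m$. We have shown that $\TV(\Xi,\Xi^-)\le m\gamma_1$. In particular, $\P(X_1<m)\le m\gamma_1$.

Take $m=1$, and suppose that $\Pi(C_1)=F(\Pi|_{C_1^c})$ almost surely. The same identity fails for $\Xi$ with probability at most $\gamma_2$, and for $\Xi^-$ with probability at most $\gamma_1+\gamma_2$. It can never hold for both. This proves the first claim.

For the second, couple $\Pi$ and $\Xi$ maximally. When they agree and $X_1\ge m$, let $S$ be the set of removed points. Otherwise let $S$ consist of $m$ points of $\Pi$ nearest to $0$. Then $\P(\Pi_S\ne\Xi^-)\le m\gamma_1+\gamma_2$, and the claim follows.
\end{proof}

\subsection{The Linearized Inverse Problem}\label{sec:comm}

From now on $d=1$. An infinitesimal isospectral deformation of $H_J$ has the form $[H_J,X]$ with $X$ antisymmetric. Identify $X$ with its restriction $g$ to $J^{(2)}=\{(x,y)\in J^2:x<y\}$. Above the diagonal, the symmetric matrix $[H_J,X]$ has entries
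\begin{equation}\label{eq:L}
(\cL g)(x,y)=(U_x-U_y)g(x,y)+g(x+1,y)+g(x-1,y)-g(x,y+1)-g(x,y-1),
\end{equation}
where $g=0$ outside $J^{(2)}$. No entry below the diagonal appears, since a nearest neighbor step cannot jump over the diagonal, where $X$ vanishes. Thus $\cL$ is self-adjoint on $\ell^2(J^{(2)})$. We denote it by $\cL_J$, and its restriction to $\Omega\subset J^{(2)}$ by $\cL_\Omega$. It does not change when a constant is added to $U$.

The polynomial $U\mapsto\det\cL_\Omega$ is nonzero, as one sees by taking $U_x=-tx$ with $t$ large. So $\cL_\Omega$ is almost surely invertible whenever $U|_J$ has a density.

\begin{lemma}\label{lem:wegner}
Let $\tau:J\to\Z$ be non-increasing, and let $\chi$ be the projection onto the pairs $(x,y)\in\Omega$ with $\tau(x)\ne\tau(y)$. Suppose that $U|_J$ has a density. Suppose also that, given the $U_x$ with $\tau(x)=0$, the other $U_x$ are independent and have densities of total variation at most $M$. Then for $K>0$,
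\[\P\big(\|\chi\cL_\Omega^{-1}\chi\|>K\big)\le\frac{M\,\mathrm{rank}(\chi)}K\sum_{x\in J}|\tau(x)| .\]
\end{lemma}
\begin{proof}
Replacing $U$ by $U+t\tau$ adds $tD$ to $\cL_\Omega$, where $D$ is multiplication by $\tau(x)-\tau(y)$. We have $D\ge\chi$, and $D$ and $\chi$ have the same range. Start at a point where $\cL_\Omega$ is invertible and put
\[F(t)=D^{1/2}(\cL_\Omega+tD)^{-1}D^{1/2}=F(0)(1+tF(0))^{-1}.\]
The nonzero eigenvalues of $F(t)$ are $(t+1/f_j)^{-1}$, where the $f_j$ are those of $F(0)$. Hence $\{t:\|F(t)\|>K\}$ has measure at most $2\,\mathrm{rank}(\chi)/K$. Moreover, $\|\chi(\cL_\Omega+tD)^{-1}\chi\|\le\|F(t)\|$.

Let $\rho$ be the conditional joint density of the $U_x$ with $\tau(x)\ne0$. On almost every line in direction $\tau$, the essential supremum of $\rho$ is at most half its variation along that line. The integral of this variation over all lines is the total mass of $|\partial_\tau\rho|$, which is at most $M\sum|\tau(x)|$. Integrating first along the lines proves the lemma.
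\end{proof}

In the rest of this subsection the $\xi_x$ are independent with density $p$, except that we allow \emph{one exceptional site}, at which $\xi_x$ is uniform on an arbitrary interval of length $2$. All estimates are uniform in that site and that interval.

We need the standard decay of $G_I(x,y;E)=(H_I-E)^{-1}(x,y)$, uniformly in the background potential. We include a short proof based on the a priori bound of Aizenman and Molchanov (\cite{AM}; see \cite[Chapter 8]{AW}). That bound says that $\E|G_I(x,y;E)|^{1/2}\le C(M)$ whenever the $U_z$ are independent with densities bounded by $M$.

\begin{lemma}\label{lem:one}
If $b$ is an endpoint of $I$ and $x\in I$, then $\E|G_I(x,b;E)|^{1/2}\le Ce^{-c|x-b|}$. The constants depend neither on $E\in\R$ nor on the deterministic part of $U$, which may be arbitrary here.
\end{lemma}
\begin{proof}
Condition on the sites on the far side of $x$ from $b$. By the Schur complement formula, their only effect is to shift $U_x$. We may thus assume that $x$ is the other endpoint of $I$. Then $|G_I(x,b;E)|=1/|D_I|$, where $D_I=\det(H_I-E)$.

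Given $T\ge1$, write $p=q\,\mathrm{Unif}[0,T]+(1-q)\tilde p$ with $0<q\le\frac12$, so that $\tilde p\le2\|p\|_\infty$. Mark the non-exceptional sites which are drawn from the first component, and condition on the marks. If a marked site $z$ splits $I$ into $I_-$ and $I_+$, then $D_I$ is affine in $U_z$ with slope $D_{I_-}D_{I_+}$. Integrating over $U_z$ gives
\[\E|D_I|^{-1/2}\le3T^{-1/2}\,\E|D_{I_-}|^{-1/2}\,\E|D_{I_+}|^{-1/2}.\]
On intervals without marks the a priori bound holds with a constant $C_*\ge1$ independent of $T$. If there are $k$ marks and $T=36C_*^2$, we obtain the bound $C_*2^{-k}$. Finally, $\E2^{-k}\le(1-q/2)^{|I|-1}$.
\end{proof}

\begin{prop}\label{prop:decay}
Fix $P\ge1$ and $0<\epsilon<1$. Let $J$ be any interval whose cardinality $N$ is sufficiently large. With probability at least $1-N^{-3}$, we have $\|\cL_J^{-1}\|\le N^{10}$ and
\[\big|\cL_J^{-1}\big((x,y),(a,b)\big)\big|\le N^{-P}\quad\text{whenever }y\ge b+N^\epsilon\text{ or }x\le a-N^\epsilon .\]
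\end{prop}
\begin{proof}
Put
\[w=\lceil(\log N)^{1+\alpha/4}\rceil,\qquad T=w^{1/4},\qquad k_0=28 .\]
Note that $e^{-cw}$ is smaller than any negative power of $N$. By \emph{column $x$} we mean the set $\{(x,y)\in J^{(2)}:y-x\le w\}$. In Steps 1--3 we exclude events of total probability $O(N^{-4})$.

\emph{Step 1: a polynomial bound.} Apply Lemma \ref{lem:wegner} with $\tau(x)=\max J-x$. For each fixed $\Omega$ it gives $\P(\|\cL_\Omega^{-1}\|>N^{10})\lesssim N^{-6}$. We may therefore assume that
\begin{equation}\label{eq:crude}
\|\cL_\Omega^{-1}\|\le N^{10}
\end{equation}
whenever $\Omega$ is a union of consecutive columns, or $\Omega=I^{(2)}$ for a subinterval $I\subset J$.

\emph{Step 2: away from the diagonal.} Let $y-x>w$. Let $I_1$ and $I_2$ be the sets of sites of $J$ within distance $w/3$ of $x$ and of $y$ respectively. On $\Omega=I_1\times I_2$ we have $\cL_\Omega=H_{I_1}\otimes1-1\otimes H_{I_2}$, and the two factors are independent. If $(E_j,\varphi_j)$ are the eigenpairs of $H_{I_2}$, then
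\[\cL_\Omega^{-1}\big((x,y),(x',y')\big)=\sum_jG_{I_1}(x,x';E_j)\varphi_j(y)\varphi_j(y').\]
When $|x'-x|=\lfloor w/3\rfloor$, Lemma \ref{lem:one} bounds the moment of order $1/2$ of this entry by $Ce^{-cw}$. The same holds when $|y'-y|=\lfloor w/3\rfloor$, by exchanging the factors. By Markov's inequality and a union bound, we may assume that all these entries are at most $e^{-cw}$, with a smaller $c$. Consequently,
\begin{equation}\label{eq:far}
|g(x,y)|\le e^{-cw}\|g\|\quad\text{if }y-x>w\text{ and }\cL_Jg=0\text{ on }I_1\times I_2 .
\end{equation}

\emph{Step 3: barriers.} Consider a block $(s-k_0,s+k_0+w]$ on which $V$ is non-decreasing. Call it a \emph{barrier} with center $s$ if
\[\xi_{s+i}\in-3(k_0-i)T+[0,1]\quad(|i|<k_0),\qquad|\xi_{s+i}|\le T\quad(k_0\le i\le k_0+w).\]
If $V$ is non-increasing on the block, impose the same conditions on $-\xi$. In either case, $|U_x-U_y|\ge T$ throughout the columns $x$ with $|x-s|<k_0$. By \eqref{eq:p}, a block without the exceptional site is a barrier with probability at least
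\[\exp(-CT^2-CwT^{-\alpha})\ge\exp(-Cw^{1-\alpha/4})=N^{-o(1)} .\]

Take a subinterval of $J$ of length $N^{\epsilon/2}$ which avoids $0$ and the exceptional site. Place blocks in it with centers $3w$ apart. With probability $1-o(1)$, at least $2w+1$ of them are barriers. Condition on which blocks are barriers, and let $s_0<\dots<s_{2w}$ be the first $2w+1$ centers. The variables in the barriers are then independent of each other and of the remaining variables. By \eqref{eq:p}, their densities have total variation $O(T)$.

For consecutive centers $s<s'$ in this list, let $\Omega$ be the union of the columns $s<x<s'$. Apply Lemma \ref{lem:wegner} on the interval $(s,s'+w)$ with
\[\tau(x)=(s+k_0+1-x)_+-(x-s'+k_0)_+ .\]
This function vanishes outside the two barriers. Both $\mathrm{rank}(\chi)$ and $\sum|\tau|$ are $O(w^2)$. The projection $\chi$ covers every column of $\Omega$ within distance $k_0$ of $s$ or $s'$. The lemma shows that
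\begin{equation}\label{eq:cell}
\|\chi\cL_\Omega^{-1}\chi\|\le w^6
\end{equation}
outside an event of conditional probability $O(w^{-7/4})$.

Call $s_0<\dots<s_{2w}$ a \emph{screen} if \eqref{eq:cell} holds for all $2w$ consecutive pairs. Our subinterval contains a screen with probability at least $1/2$, and disjoint subintervals are independent. We may therefore assume that every subinterval of $J$ of length $N^\epsilon/3$ contains a screen, since this fails with probability at most $Ne^{-cN^{\epsilon/2}}$.

\emph{Step 4: decay across a screen.} Let $g=\cL_J^{-1}\delta_{(a,b)}$, so that $\|g\|\le N^{10}$. Suppose that $\max J\ge b+N^\epsilon$, and choose a screen in $[b+N^\epsilon/3,b+2N^\epsilon/3]$. By \eqref{eq:far},
\begin{equation}\label{eq:far2}
|g(x,y)|\le N^{10}e^{-cw}\quad\text{if }y-x>w\text{ and }y>b+w .
\end{equation}
Let $u(x)$ be the $\ell^2$ norm of $g$ on column $x$. In the equation $\cL g=0$ on the columns of the screen, the terms coming from the line $y-x=w+1$ have total norm at most $\eta=N^{11}e^{-cw}$.

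If $|x-s_j|<k_0$, this equation gives $(T-2)u(x)\le u(x-1)+u(x+1)+\eta$. Iterating $k_0$ times yields
\[u(s_j)\le(3/T)^{k_0}\max_{|x-s_j|\le k_0}u(x)+\eta .\]
For $0<j<2w$, we next solve the equation on the two sets $\Omega$ adjacent to column $s_j$. By \eqref{eq:cell} and \eqref{eq:crude},
\[\max_{|x-s_j|\le k_0}u(x)\le2w^6\max_{|i-j|\le1}u(s_i)+N^{10}\eta .\]
Since $T^{k_0}=w^7$, for large $N$ these two bounds give
\[u(s_j)\le\tfrac12\max_{|i-j|\le1}u(s_i)+N^{10}\eta\qquad(0<j<2w).\]
It follows that $u(s_w)\le2^{-w}N^{10}+2N^{10}\eta$.

Combining this with \eqref{eq:far2}, we get $|g|\le N^Ce^{-cw}$ on the whole line $x=s_w$. This line contains the outer boundary of $(J\cap(s_w,\infty))^{(2)}$ in $J^{(2)}$. By \eqref{eq:crude}, a bound of the same form holds at all pairs with $x>s_w$. Pairs with $x\le s_w$ and $y\ge b+N^\epsilon$ are covered by \eqref{eq:far2}. This proves the claim for $y\ge b+N^\epsilon$.

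The reflection $(x,y)\mapsto(-y,-x)$ turns $\cL$ into minus the corresponding operator for the reflected potential. Applying the same argument to that operator gives the claim for $x\le a-N^\epsilon$.
\end{proof}

We restate this result in terms of weights. Given an interval $I\subset J$ and $0\le\theta\le1$, put $\omega(x)=e^{\theta\,\mathrm{dist}(x,I)}$. For a matrix $Y$ on $J$, or a function $Y$ on $J^{(2)}$, define
\[\|Y\|_\omega^2=\sum_{x,y}\max(\omega(x),\omega(y))^2\,|Y_{xy}|^2 .\]
Then $\|YZ\|_\omega\le2\|Y\|_\omega\|Z\|_\omega$, and $\|[u,Y]\|_\omega\le2\|u\|_\infty\|Y\|_\omega$ for diagonal $u$. We call $U\in\R^J$ \emph{$K$-regular} if $\cL_J$ is invertible and its inverse has operator norm at most $K$ for $\|\cdot\|_\omega$.

\begin{corollary}\label{cor:reg}
In the setting of Proposition \ref{prop:decay}, suppose that $\theta\le N^{-\epsilon}$ and $\max_J\omega\le N^P$. Then $U$ is $N^{13}$-regular with probability at least $1-N^{-3}$.
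\end{corollary}
\begin{proof}
If $a-N^\epsilon<x<y<b+N^\epsilon$, the weight of $(x,y)$ is at most $e$ times that of $(a,b)$. For all other pairs, the entry of $\cL_J^{-1}$ is at most $N^{-P}$ in absolute value. So after conjugation by the weight, every entry is at most $eN^{10}$. The matrix has fewer than $N^2$ rows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

We first show that, at a regular potential, every small symmetric perturbation is orthogonally equivalent to a change of potential.

\begin{lemma}\label{lem:absorb}
There are absolute constants $c,C$ with the following property. Let $K\ge1$, let $U$ be $K$-regular, and let $R$ be real symmetric with $\|R\|_\omega\le cK^{-2}$. One can assign to $(U,R)$ an orthogonal matrix $O$ and a diagonal matrix $v$ such that
\begin{equation}\label{eq:conj}
O^T(H_J(U)+R)O=H_J(U+v),\qquad\|O-1\|_\omega+\|v\|_\omega\le CK\|R\|_\omega .
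\end{equation}
For any two such pairs $(U,R)$ and $(\tilde U,\tilde R)$, not necessarily close,
\begin{equation}\label{eq:lip}
\|O-\tilde O\|_\omega+\|v-\tilde v\|_\omega\le CK\|R-\tilde R\|_\omega+CK^2\|\tilde R\|_\omega\|U-\tilde U\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
We look for $O=(1+X)(1-X)^{-1}$ with $X$ antisymmetric. The conjugation identity is then equivalent to
\[(1-X)(H_J+R)(1+X)=(1+X)(H_J+v)(1-X).\]
The terms $XH_JX$ cancel, which leaves
\begin{equation}\label{eq:fixed}
\mathcal T_U(X,v):=v-2[H_J,X]=(1-X)R(1+X)-[X,v]+XvX .
\end{equation}
The right side is symmetric and does not involve $U$.

For symmetric $Y$, the equation $\mathcal T_U(X,v)=Y$ has the unique solution
\[X=-\tfrac12\cL_J^{-1}(Y|_{J^{(2)}}),\qquad v_x=Y_{xx}+4(X_{x-1,x}-X_{x,x+1}).\]
So $\mathcal T_U^{-1}$ has norm at most $C_0K$, with $C_0$ absolute. On the ball $\|X\|_\omega+\|v\|_\omega\le2C_0K\|R\|_\omega$, the right side of \eqref{eq:fixed} has Lipschitz constant $O(c/K)$ in $(X,v)$. For small $c$, the contraction principle gives a unique solution in this ball. Since $O-1=2\sum_{k\ge1}X^k$, we obtain \eqref{eq:conj}.

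For \eqref{eq:lip}, subtract the two equations \eqref{eq:fixed} and use
\[\mathcal T_U(\tilde X,\tilde v)=\mathcal T_{\tilde U}(\tilde X,\tilde v)-2[U-\tilde U,\tilde X].\]
Apply $\mathcal T_U^{-1}$ and move the contracting terms to the left. The remaining terms are at most $CK(\|R-\tilde R\|_\omega+\|U-\tilde U\|_\infty\|\tilde X\|_\omega)$.
\end{proof}

We will use Kirszbraun's theorem in the following form. Suppose that a map from a subset of a Euclidean space to another Euclidean space is bounded by $\eta$ and is $\eta$-Lipschitz. Then it extends to the whole space with both bounds, because one can project a Lipschitz extension onto the ball of radius $\eta$.

The next lemma exchanges a perturbation for a much smaller one on a slightly larger interval.

\begin{lemma}\label{lem:push}
Let $n$ be large, $r=\lfloor n^{1/4}\rfloor$ and $J=[-n-r,n+r]$. Let $R$ be a perturbation of size $2^{31}n^{-30}$ on $I=[-n,n]$. Then there is a perturbation $\hat R$ of size $n^{-30}$ on $J^+$ such that
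\[\TV\big(\Pi(H+R+W),\Pi(H+\hat R+W)\big)\le Cn^{-3}\]
for every bounded self-adjoint $W$ which is supported outside $J$ and is a measurable function of $U|_{J^c}$.
\end{lemma}
\begin{proof}
Take $\omega(x)=n^{30\,\mathrm{dist}(x,I)/r}$ and $K=|J|^{13}$. By Corollary \ref{cor:reg}, the set $\mathcal G\subset\R^J$ of $K$-regular potentials has probability at least $1-n^{-3}$. Since $\omega=1$ on $I$, Lemma \ref{lem:absorb} applies to $(U,R(U))$ for $U\in\mathcal G$. The resulting maps $O-1$ and $v$ are bounded and Lipschitz on $\mathcal G$, for $\|\cdot\|_\omega$, with constant $Cn^{-4}$.

Extend $O$ by the identity outside $J$. On $\mathcal G$ we have
\begin{equation}\label{eq:push}
O^T(H(U)+R+W)O=H(U+v)+R'+W,\qquad R'=O^TA_{\partial J}O-A_{\partial J}.
\end{equation}
The matrix $R'$ is built from the vectors $(O^T-1)e_b$, where $b$ is an endpoint of $J$. At these endpoints $\omega(b)=n^{30}$. Thus $R'$ is bounded and Lipschitz on $\mathcal G$ with constant $Cn^{-34}$. Extend $v$ and $R'$ to $\R^J$ by Kirszbraun's theorem.

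The map $\Phi(U)=U+v(U)$ is now a bi-Lipschitz bijection of $\R^J$, with Jacobian determinant $1+O(n^{-3})$ almost everywhere. Let $\rho$ be the density of $U|_J$. The quantity $|\log\rho(\Phi(U))-\log\rho(U)|$ is at most $Cn^{-3}$ in case (P), and at most $Cn^{-4}\sum_{x\in J}(1+|\xi_x|)$ in case (G). Therefore
\[\TV(\Phi(U),U)=\int\big(\rho-(\rho\circ\Phi)\det D\Phi\big)_+\le Cn^{-3}.\]

Put $\hat R=R'\circ\Phi^{-1}$, which has size $Cn^{-34}\le n^{-30}$. The right side of \eqref{eq:push} is the operator $H+\hat R+W$ evaluated at the potential $\Phi(U)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Set $R_{j_0}=0$. Suppose that $R_j$ has size $2^{31}n^{-30}$ on $[-n,n]$, where $n=2^j$. Apply Lemma \ref{lem:push} with $W=\sum_{i\ge j}W_i$, and set $R_{j+1}=\hat R_j+W_j$. This has size $2n^{-30}=2^{31}(2n)^{-30}$ on $[-2n,2n]$, so the construction continues.

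Let $H_j=H+R_j+\sum_{i\ge j}W_i$. For every $j\ge j_0$,
\[\TV(\Pi(H_{j_0}),\Pi(H_j))\le C\sum_{i\ge j_0}2^{-3i}\le2^{-j_0}.\]
Since $\|H_j-H\|\to0$, almost surely $\Pi(H_j)\to\Pi(H)$ vaguely. The total variation distance is lower semicontinuous under convergence in law, which finishes the proof.
\end{proof}

\subsection{Detaching One Eigenvalue}\label{sec:detach}

Assume now that $\delta<1/\alpha$. Fix $\epsilon>0$ with $\epsilon<\min(1/200,\delta/2,\alpha\delta/3)$; it will be decreased once more at the end. Define
\[
\sigma(x)=\begin{cases}x^\delta&\text{in case (P) with }\beta<2,\\ x^{2\epsilon}&\text{in case (P) with }\beta>2,\\ \sqrt{8\epsilon\,\mathrm{Var}(\xi_0)\log x}&\text{in case (G).}\end{cases}
\]
For large $n$ put
\[\sigma=\sigma(n),\qquad\ell=\lceil n^\epsilon\rceil,\qquad N=2\ell+1,\qquad C_\delta=11\cdot2^{1+\delta},\qquad p_*=\min_{0\le t\le(C_\delta+1)\sigma}p(t).\]
Then $\P(|\xi_0|>\sigma)\le N^{-2}$. On any box $B=[x_0-\ell,x_0+\ell]\subset[n,2n]$, the oscillation of $V$ is at most $\sigma$.

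The next proposition says that, with a controlled probability, such a box carries an eigenvalue which can be moved freely once a very small perturbation has been added.

\begin{prop}\label{prop:detach}
Let $n$ be large and let $B$ be as above. Let $\mu-V(x_0)\in[10\sigma,C_\delta\sigma]$ and $0<h\le\sigma N^{-30}$. There are a probability space $(\mathcal Z,\pi)$, a measurable map $\Gamma:\mathcal Z\times[0,h]\to\R^B$, and a perturbation $R_B$ of size $n^{-31}$ on $B^+$ depending only on $U|_B$, with the following properties.
\begin{enumerate}
\item The law of $U|_B$ dominates $\frac1{16}hp_*$ times the law of $\Gamma(z,t)$ under $\pi\otimes\mathrm{Unif}[0,h]$.
\item If $U|_B=\Gamma(z,t)$, there is an orthogonal matrix $O$, acting only on $B$, such that
\[O(H_B+A_{\partial B}+R_B)O^T=M_z+(\mu+t)\psi_z\psi_z^T,\qquad M_z\psi_z=0 .\]
Here the unit vector $\psi_z\in\R^B$ and the symmetric matrix $M_z$ on $B^+$ do not depend on $t$.
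\end{enumerate}
\end{prop}
\begin{proof}
Write $e=e_{x_0}$, and let $\one$ be the constant vector. Use the weight $\omega(x)=n^{60|x-x_0|/\ell}$ and put $K=N^{13}$. Corollary \ref{cor:reg} applies to this weight, with $1/2$ and $60/\epsilon$ as its two exponents.

\emph{Step 1: the top eigenvalue as a coordinate.} Let
\[\mathcal D=\{U\in\R^B:U_{x_0}-U_y\ge\sigma\text{ for all }y\ne x_0\}.\]
For $U\in\mathcal D$, let $\lambda(U)$ be the largest eigenvalue of $H_B(U)$. It is $1$-Lipschitz in the supremum norm, and $\lambda(U+s\one)=\lambda(U)+s$. Moreover $0\le\lambda-U_{x_0}\le C/\sigma$, and the unit eigenvector $\psi$ is proportional to
\[e+(\lambda-H_{B\setminus\{x_0\}})^{-1}Ae .\]
By a Neumann series in the hopping term, this resolvent has norm at most $C/\sigma$ on $\ell^2$ with weight $\omega$. Together with the resolvent identity, this shows that $Q(U)=\psi\psi^T-ee^T$ satisfies
\begin{equation}\label{eq:Q}
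\|Q(U)\|_\omega\le C/\sigma,\qquad\|Q(U)-Q(\tilde U)\|_\omega\le(C/\sigma)\|U-\tilde U\|_\infty\qquad(U,\tilde U\in\mathcal D).
\end{equation}

On $\mathcal D$ we use the coordinates $(z,\lambda)$, where
\[z_y=U_y-U_{x_0}+\lambda(U)\qquad(y\ne x_0).\]
The quantity $\lambda-U_{x_0}$ depends only on the differences $U_y-U_{x_0}$. Hence this change of coordinates is a composition of three shears. It is injective, preserves Lebesgue measure, and is bi-Lipschitz in the supremum norm with absolute constants. Let $U^z$ be the potential with coordinates $(z,\mu)$, and let $\psi_z$ be its top eigenvector. Note that $U^z+s\one$ has coordinates $(z+s\one,\mu+s)$.

\emph{Step 2: many potentials $U^z$ are regular.} Put $\rho(U)=\prod_{y\ne x_0}p(U_y-V(y))$. In the region where all $|U_y-V(y)|\le\sigma+2$, changing each coordinate by at most $N^{-2}$ changes $\rho$ by a factor of at most $2$. This holds because $|p'/p|\lesssim\sqrt{\log n}$ there.

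Let $\mathcal Z$ be the set of $z$ such that $U^z$ is $K$-regular and $|U^z_y-V(y)|\le\sigma+1$ for all $y\ne x_0$. We claim that
\begin{equation}\label{eq:mass}
\int_{\mathcal Z}\rho(U^z)\,dz\ge\tfrac14 .
\end{equation}

To see this, let $U_{x_0}$ be uniform on $[\mu-1,\mu+1]$, and give the other sites their usual laws. With probability at least $1-N^{-1}$ we have $|\xi_y|\le\sigma$ for all $y\ne x_0$, and then $U\in\mathcal D$. Given these $\xi_y$, the eigenvalue $\lambda$ is a $1$-Lipschitz function of $U_{x_0}$ which equals $\mu$ somewhere in $[\mu-\frac12,\mu]$. So $|\lambda-\mu|\le N^{-2}$ with conditional probability at least $N^{-2}$. By Corollary \ref{cor:reg}, with $x_0$ as the exceptional site, these two events and $K$-regularity occur together with probability at least $\frac12N^{-2}$.

Regularity is unaffected by adding a constant. On this event we therefore have $U=U^z+s\one$ with $z\in\mathcal Z$ and $|s|\le N^{-2}$. Its probability is thus at most $2N^{-2}\int_{\mathcal Z}\rho(U^z)\,dz$, which proves \eqref{eq:mass}. Let $\pi$ be the normalization of $\rho(U^z)\,dz$ on $\mathcal Z$.

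\emph{Step 3: moving the eigenvalue.} Let $z\in\mathcal Z$ and $t\in[0,h]$. Although $t$ may be large, $U^z+te$ is still regular. Indeed, write $\cL_B(U^z)=D+\mathcal A$ with $D$ the multiplication part of \eqref{eq:L}, and let $\chi_0$ project onto the pairs containing $x_0$. On these pairs $|D|\ge\sigma$, so
\[\cL_B^{-1}\chi_0=(1-\cL_B^{-1}\mathcal A)D^{-1}\chi_0\]
has weighted norm at most $CK/\sigma$. Adding $te$ to the potential adds $\pm t$ on these pairs only. Since $hK/\sigma\le N^{-17}$, a Neumann series shows that $U^z+te$ is $2K$-regular.

Apply Lemma \ref{lem:absorb} to $U^z+te$ and $R=tQ(U^z)$. By \eqref{eq:Q}, $\|R\|_\omega\le CN^{-30}$. We obtain $O$ and $v$ such that, with $\Gamma(z,t)=U^z+te+v$,
\begin{equation}\label{eq:move}
O\,H_B(\Gamma(z,t))\,O^T=H_B(U^z)+t\psi_z\psi_z^T .
\end{equation}
They satisfy $\|O-1\|_\omega+\|v\|_\omega\le CN^{-17}$. By \eqref{eq:lip} and \eqref{eq:Q}, they also satisfy
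\begin{equation}\label{eq:lip2}
\|O-\tilde O\|_\omega+\|v-\tilde v\|_\omega\le CN^{-4}\|z-\tilde z\|_\infty+CK|t-\tilde t|
\end{equation}
on all of $\mathcal Z\times[0,h]$.

The potential $\Gamma(z,t)$ lies in $\mathcal D$, and by \eqref{eq:move} its top eigenvalue is exactly $\mu+t$. Its coordinates are therefore
\[\big((z_y+v_y-v_{x_0})_{y\ne x_0},\ \mu+t\big).\]
By \eqref{eq:lip2}, for fixed $t$ the first component multiplies supremum distances by at least $1-CN^{-4}$. Hence $\Gamma$ is injective, and $\Gamma^{-1}$ is $CK$-Lipschitz on its range. By Fubini's theorem, $\Gamma$ multiplies Lebesgue measure by at least $(1-CN^{-4})^N\ge\frac12$.

The density of $U|_B$ at $\Gamma(z,t)$ is at least $\frac12p_*\rho(U^z)$. Together with \eqref{eq:mass}, this proves the first assertion.

\emph{Step 4: cutting the eigenvector off.} Let $P_z=1-\psi_z\psi_z^T$. On the range of $\Gamma$ define
\[R_B(\Gamma(z,t))=O^TP_zA_{\partial B}P_zO-A_{\partial B}.\]
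By \eqref{eq:move}, the second assertion holds with $M_z=P_z(H_B(U^z)+A_{\partial B})P_z$.

The matrix $R_B$ is built from the vectors
\[O^TP_ze_b-e_b=(O^T-1)e_b-O^TQ(U^z)e_b,\]
where $b$ is an endpoint of $B$. There $\omega(b)=n^{60}$. By \eqref{eq:Q} and \eqref{eq:lip2}, these vectors are bounded and Lipschitz in $(z,t)$ with constant $CKn^{-60}$. As a function of $\Gamma(z,t)$, the matrix $R_B$ is thus bounded and Lipschitz with constant $CK^2n^{-60}\le n^{-31}$. Extend it to $\R^B$ by Kirszbraun's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

For $\delta\ge1/\alpha$ we use Proposition \ref{prop:rigid}. Let $\delta<1/\alpha$, keep the notation of Section \ref{sec:detach}, and let $j_0$ be large.

\emph{The intervals.} For each $n=2^j$ with $j\ge j_0$, cut the real interval $[n,2n]$ into
\[M_n=\lceil n^{\delta+31\epsilon}/\sigma\rceil\quad\text{pieces of length}\quad L_n=n/M_n\asymp\sigma n^{1-\delta-31\epsilon}.\]
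We have $L_n\ge n^{1/3}$, since either $\sigma=n^\delta$ or $\delta<1/2$. Let $y_1<y_2<\cdots$ be the endpoints of all these pieces. Put
\[F(x)=V(x)+11\sigma(x),\qquad C_k=[F(y_k),F(y_{k+1})).\]
Since $F'(x)\asymp x^{\delta-1}$, both $C_k$ and $C_{k+1}$ have length $\asymp\sigma n^{-31\epsilon}$ when $y_k\in[n,2n)$.

\emph{The boxes.} In the middle third of $[y_k,y_{k+1}]$, place $\asymp L_n/N$ boxes $B$ of cardinality $N$ whose enlargements $B^+$ are disjoint. Apply Proposition \ref{prop:detach} to each of them, with $[\mu,\mu+h)=C_k\cup C_{k+1}$. Its hypotheses hold for large $n$, because $h\asymp\sigma n^{-31\epsilon}$ and $\mu-V(x_0)=11\sigma(y_k)-O(h)$.

Let $W_j$ be the sum of the $R_B$ over the boxes in $[n,2n]$. It is a perturbation of size $n^{-30}$ on $[n+2n^{1/4},2n]$. By Theorem \ref{thm:stable}, the process $\Xi=\Pi(H+\sum_jW_j)$ satisfies
\begin{equation}\label{eq:close}
\TV(\Pi(H),\Xi)\le2^{-j_0}.
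\end{equation}

\emph{Independent eigenvalues.} The uniform law on $C_k\cup C_{k+1}$ dominates $c\nu_k$, with $\nu_k$ as in Lemma \ref{lem:chain}. By the first assertion of Proposition \ref{prop:detach}, we can therefore sample the potential as follows. Independently, declare each box in the $k$-th piece \emph{active} with probability $chp_*$. In an active box, draw $z_B$ from $\pi$ and $Y_B$ from $\nu_k$ independently, and set $U|_B=\Gamma(z_B,Y_B-\mu)$. In an inactive box, draw $U|_B$ from the normalized remainder of its law. Sample the sites outside the boxes as usual.

Conjugate $H+\sum_jW_j$ by the direct sum of the matrices $O$ of the active boxes. By the second assertion of Proposition \ref{prop:detach}, the result has the orthonormal eigenvectors $\psi_{z_B}$, with eigenvalues $Y_B$. Its restriction to their orthogonal complement depends only on the set of active boxes, the $z_B$, and the potential outside the active boxes. Thus
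\[\Xi=\Xi'+\sum_{B\text{ active}}\delta_{Y_B}\]
has the form required in Lemma \ref{lem:chain}. Here $N_k$ is the number of active boxes in the $k$-th piece, and $\E N_k\asymp L_nhp_*/N$.

\emph{Summation.} For each $n=2^j$,
\[\sum_{k:\,y_k\in[n,2n)}\frac1{\E N_k}\lesssim\frac{M_nN}{L_n\,\sigma n^{-31\epsilon}\,p_*}\asymp\frac{n^{2\delta-1+94\epsilon}}{\sigma^3p_*}.\]
If $\alpha<2$, then $\sigma^3p_*\gtrsim\sigma^{2-\alpha}=n^{(2-\alpha)\delta}$. If $\alpha=2$, then $\sigma^3p_*\gtrsim n^{-C\epsilon}$, with $C$ independent of $\epsilon$. In both cases the sum is $O(n^{\alpha\delta-1+C\epsilon})$, again with $C$ independent of $\epsilon$.

Since $\alpha\delta<1$, we can fix $\epsilon$ so that this exponent is negative. Then $\sum_k1/\E N_k\to0$ as $j_0\to\infty$. In view of \eqref{eq:close}, Lemma \ref{lem:chain} applies to $\Pi(H)$ with $\gamma_1$ and $\gamma_2$ as small as we wish. Its first part shows that $\Pi(H)$ is not number rigid, and its second part gives the statement about deletions.\qed

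\end{document}
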